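# Perturbed again: the limits of entrywise eigenvector bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldridge, Belkin and Wang showed that the eigenvectors of a sparse stochastic blockmodel are accurate in every entry, gaining nearly a factor of $\sqrt n$ over the Davis–Kahan theorem. We determine how much of this gain remains when the noise has a second component, with bounded row sums, which may depend on the sample. We give upper bounds and matching examples for the worst entry and, more generally, for the $m$-th worst entry. It follows that the number of edits per node needed to defeat their clustering algorithm is $\Theta(1+d\,\theta^{\log n/\log d})$, where $d$ and $\theta d$ are the largest and smallest signal eigenvalues. In particular, a single matching suffices until $d$ reaches $\exp\sqrt{\log(1/\theta)\log n}$, and this threshold is sharp up to a constant factor. For weak signals we also find the exact order of the error. There one matching can cancel almost the entire gain over Davis–Kahan.

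## 1 Introduction

Spectral methods label a node by reading its coordinates in a few eigenvectors. A guarantee for every node therefore calls for a perturbation bound in the $\infty$-norm. Throughout, we scale eigenvectors to have 2-norm $\sqrt n$, so that a typical entry is of order one. The classical tool controls only an angle.

**Theorem 1** (Davis–Kahan [6], in the form of [16]). *Suppose a simple eigenvalue of a symmetric matrix lies at distance $g$ from the other eigenvalues. Adding a symmetric matrix $E$ turns its eigenvector by an angle whose sine is at most $2\|E\|/g$.*

Let $A=M+H$ be the adjacency matrix of a blockmodel, with mean $M$ and degrees of order $d$. Theorem 1 allows an entry of an eigenvector to be off by about $\sqrt{n/d}$. The actual error is far smaller.

**Theorem 2** (Eldridge, Belkin and Wang [7]). *In Setting 1 below, for any fixed $\xi>1$, the leading eigenvectors $u^{(t)}$ of $M$ and $\tilde u^{(t)}$ of $A$ satisfy $\|\tilde u^{(t)}-u^{(t)}\|_\infty=O(d^{-1/2}\log^\xi n)$ with high probability.*

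The proof applies the Neumann series $\sum_j(H/\lambda_t)^j$ to fixed vectors. It is designed to avoid applying $H$ to a vector that depends on $H$, which [7] identifies as the main difficulty. We ask how far the result extends when such dependence is present. To this end we add to $A$ a symmetric matrix $E$, chosen after $A$ is seen, whose absolute row sums are at most $b$. The case $b=1$ includes the insertion of a matching, which moves no eigenvalue by more than one.

Write $\ell=\log n/\log d$ and $\theta_t=\lambda_t/\lambda_1$, where $\lambda_t$ is the $t$-th eigenvalue of $M$. Informally, our results are these.

**"Theorem" 1.** *For $t\ge2$, the Neumann series stretches the $\infty$-norm of some vector by about $\theta_t^{-\ell}$, and of no vector by more.*

**"Theorem" 2.** *For $t\geq 2$, the worst $E$ moves an entry of $\tilde u^{(t)}$ by about $(b/d)\,\theta_t^{-\ell}$.*

At polylogarithmic degree, then, one matching raises the entrywise error from $o(1)$ to $\exp(\Theta(\log n/\log\log n))$.

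The mechanism is amplification along walks. An eigenvector entry is $1/\lambda_t$ times the sum of about $d$ neighboring entries. If these all rise by $s$, the entry rises by about $s/\theta_t$. A small bias of one sign, spread over the ball of radius $J$ around a node, is thus multiplied by $\theta_t^{-J}$ on its way to the center. The effect stops when the ball fills the graph, at $J\approx\ell$. To turn this into a proof we apply the Neumann trick of [7] a second time, expanding around the rank-$K$ approximation of the sample.

**Related work.** Theorem 2 has been sharpened and extended to logarithmic degree by leave-one-out arguments [1, 13]; see also [2]. These results need independent noise, or limited dependence, and do not cover our $E$. The deterministic bound of [9] needs the row sums of the whole noise to be small relative to $\lambda_t$, which already fails for $H$. Damle and Sun [5] bound the effect of an arbitrary $E$ through a separation measured in the $2\to\infty$ norm, and show by examples that some such quantity is needed. They do not determine it for random graphs. We know of no earlier estimate for our problem better than the $O(\sqrt n\,b/\lambda_t)$ of Theorem 1.

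Limiting the edits at each node is the local resilience model of Sudakov and Vu [15]. Insertions inside a community are among the monotone changes of Feige and Kilian [10]. Spectral methods are known to fail when an adversary plants a competing eigenvalue [4], or, for the normalized Laplacian, raises edge probabilities by a constant factor [3]. The latter paper also proves positive results for the unnormalized Laplacian. Our examples can have $\|E\|=1$, and they come with matching upper bounds.

The factor $\ell$ that we find for the top eigenvector also appears in Mitra's upper bound [14]. The Neumann expansion was used for random graphs in [8]. Our interpolation between the 2-norm and the $\infty$-norm is modeled on the $p$-norm theory of regular trees [11].

**Conventions and notations.** For a matrix $X$, $\|X\|_p$ is the operator norm induced by the $p$-norm, $\|X\|=\|X\|_2$, and $\|X\|_{\max}$ is the largest absolute entry. Thus $\|X\|_\infty$ is the largest absolute row sum. For symmetric $X$ it equals $\|X\|_1$ and bounds every $\|X\|_p$.

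We put $\langle x,y\rangle=x^\top y/n$. The sign of a perturbed eigenvector is chosen to make its inner product with the unperturbed one nonnegative. Inequalities and error terms for vectors are entrywise and uniform. The letters $c,C$ denote positive constants depending only on the fixed parameters of the model, $\asymp$ means equality up to such constants, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Application: the stochastic blockmodel

We state the main results here and develop the tools in Sections 3 and 4.

**Definition 1.** Divide $[n]$ into $K$ communities of equal size, and let $z(x)$ be the community of $x$. Given a symmetric $K\times K$ matrix $P$ of probabilities, put $M_{xy}=P_{z(x)z(y)}$. The *sample* is the graph with symmetric adjacency matrix $A$, whose entries $A_{xy}\sim\operatorname{Bernoulli}(M_{xy})$, $x\le y$, are independent.

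Let $H=A-M$. In decreasing order of eigenvalue, the eigenpairs of $M$, $A$ and $A+E$ are $(\lambda_t,u^{(t)})$, $(\tilde\lambda_t,\tilde u^{(t)})$ and $(\mu_t,v^{(t)})$. We set
$$d=\lambda_1,\qquad \theta_t=\lambda_t/d,\qquad \ell=\log n/\log d .$$

**Setting 1** (sparse balanced blockmodel). Fix $K\ge2$, $\epsilon>2$, and a symmetric matrix $P^{(0)}$ with positive entries and distinct positive eigenvalues. Let $P=\rho P^{(0)}$, where $\rho=o(1)$ and $\rho n=\Omega(\log^\epsilon n)$.

This is the setting of [7], with the added requirements of positive entries and $\rho=o(1)$. The ratios $\theta_t$ are constants.

**Definition 2.** Let $e_t(b,m)$ be the supremum, over all symmetric $E$ with $\|E\|_\infty\le b$, of the $m$-th largest of the numbers $|v^{(t)}_x-\tilde u^{(t)}_x|$. A *$b$-insertion* is the adjacency matrix of a $b$-regular graph on a subset of one community which shares no edge with the sample.

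**Theorem 3.** *Assume Setting 1. With high probability the following holds for all integers $1\le m\le cn$ and $1\le b\le cd/(1+k)$, where $k=\log(n/m)/\log d$:*
$$e_1(b,m)\asymp\frac bd\,(1+k),\qquad e_t(b,m)=\frac bd\;\theta_t^{-k}\;e^{O(1+k/\log d)}\quad(2\le t\le K).$$
*The lower bounds are attained by $b$-insertions.*

The last factor is $\Theta(1)$ whenever $\theta_t^{-k}\le d^{O(1)}$. The theorem is therefore sharp up to constants until the error is superpolynomial in $d$, and sharp in the exponent after that. Since $\theta_t^{-k}=(n/m)^{1/p_t}$ with $p_t=\log d/\log(1/\theta_t)$, the worst-case errors follow a power law in $m$. The table compares some cases with $m=1$ and $t=K$, where
$$d_*=\exp\sqrt{\log(1/\theta_K)\log n}.$$

| Perturbation | Davis–Kahan | Theorem 3 |
|---|---|---|
| $b=1$, $d$ polylogarithmic | $O(\sqrt n/d)$ | $\exp(\Theta(\log n/\log\log n))$ |
| $b=1$, $d\asymp d_*$ | $O(\sqrt n/d)$ | $\Theta(1)$ |
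| $b\le cd$, $d=n^{\Omega(1)}$ | $O(\sqrt n\,b/d)$ | $\Theta(b/d)$ |

Theorem 3 is proved in Examples 1 and 2 of Section 4. We now turn to the clustering method whose consistency was established in [7].

> **Algorithm 1.** Given an adjacency matrix, $K$, and $\tau>0$, form the rank-$K$ approximation from the $K$ eigenvalues largest in magnitude. Join two nodes if their columns in this approximation are at $\infty$-distance less than $\tau$. Return the connected components.

Let $b_*$ be the least $b$ such that changing at most $b$ edges at each node of the sample can make Algorithm 1 return a wrong partition for every $\tau$.

**Theorem 4** (Resilience of Algorithm 1). *In Setting 1, with high probability,*
$$b_*\asymp 1+d\,\theta_K^{\ell}.$$
*Moreover, $b_*=1$ if $d\le c\,d_*$, and $b_*>1$ if $d\ge C d_*$. When $\ell$ exceeds a constant, the upper bound is attained by an insertion on $\exp(O(\log^2d))$ nodes.*

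The proof is in Appendix A. At polylogarithmic degree the algorithm is defeated by a matching of only $\exp(O((\log\log n)^2))$ edges, all inside one community.

The loss becomes polynomial in $n$ when the signal is weak.

**Setting 2** (weak signal). Let $K=2$ and fix $0<\delta/2<\gamma<\delta<1$. Put $d=n^\delta$, $\lambda_2=n^\gamma$, $P_{11}=P_{22}=(d+\lambda_2)/n$ and $P_{12}=(d-\lambda_2)/n$.

**Theorem 5.** *In Setting 2, with high probability, $\|\tilde u^{(2)}-u^{(2)}\|_\infty=o(1)$ and*
$$e_2(1,1)\asymp\frac{\Lambda}{\lambda_2},\qquad\text{where}\quad \Lambda=\max_{j=0,1,2,\dots}\frac{\min\{d^j,\sqrt{nd^j}\}}{\lambda_2^{\,j}} .$$
*The lower bound is attained by inserting a matching in one community.*

The proof is in Appendix C. Davis–Kahan gives the same bound with $\sqrt n$ in place of $\Lambda$. Taking $j=\lceil1/\delta\rceil$ shows $\Lambda\ge n^{1/2-j(\gamma-\delta/2)}$. So as $\gamma\downarrow\delta/2$, no fixed power of $n$ can be gained over the classical bound. Taking $\delta$ small as well, we obtain for any $\eta>0$ a blockmodel in which one matching gives the *unit* second eigenvector an entry of size $n^{-\eta}$.

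**Remark 1.** It is observed in [7] that the method of [14] has no evident extension past the first eigenvector. Theorem 3 exhibits an obstruction. A matching changes $\|H\|$, and the number of neighbors of each node in each community, by at most one. It leaves $\tilde u^{(1)}$ accurate in every entry, but it can ruin each of $\tilde u^{(2)},\dots,\tilde u^{(K)}$. Hence the usual estimates on degrees and on $\|H\|$ cannot imply Theorem 2 for $t\ge2$.

## 3 Eigenvalue perturbation

We first show that eigenvalues, and the components of an eigenvector along the leading directions, are stable. As in [7], the relevant quantity is the action of the perturbation on the leading eigenvectors.

**Lemma 1.** *Let $X$ be symmetric with eigenpairs $(\nu_s,w^{(s)})$ in decreasing order. Suppose $\nu_K>0$ and $\nu_{s+1}\le(1-c_0)\nu_s$ for $s\le K$. Let $t\le K$, let $E$ be symmetric with $\|E\|\le c\nu_t$, and put $\beta=\max_{s\le K}\|Ew^{(s)}\|_2/\sqrt n$. Then the $t$-th eigenpair $(\mu,v)$ of $X+E$ satisfies*
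$$|\mu-\nu_t|\le2\beta,\qquad \|v-w^{(t)}\|_2\le \frac{C\beta\sqrt n}{\nu_t},\qquad \frac{\nu_s}{\mu}\langle v,w^{(s)}\rangle=\mathbb 1_{s=t}+O\Big(\frac\beta{\nu_t}\Big)\quad(s\le K).$$
*The constants depend only on $c_0$.*

*Proof.* By Weyl's inequality, the eigenvalues of $X+E$ other than $\mu$ are at distance at least $c_0\nu_t/2$ from $\nu_t$. Expand $w^{(t)}$ in the eigenvectors of $X+E$ and use $(X+E-\nu_t)w^{(t)}=Ew^{(t)}$. This gives $1-\langle v,w^{(t)}\rangle^2\le C\beta^2/\nu_t^2$. The second claim follows, and so does $\langle v,w^{(t)}\rangle\ge1/2$, because $\beta\le\|E\|$.

Next, $(\mu-\nu_s)\langle v,w^{(s)}\rangle=\langle v,Ew^{(s)}\rangle$ has absolute value at most $\beta$. For $s=t$ this gives the first and third claims. For $s\ne t$, use $|\mu-\nu_s|\ge c_0\nu_s/2$. ∎

Both settings have the following properties, where in Setting 2 we take $\epsilon=3$:

- The entries of $M$ are $\asymp d/n$, and $d=o(n)$.
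- The gap condition of Lemma 1 holds, and $\lambda_K\ge c\sqrt d\log^{\epsilon/2}n$.
- The vectors $u^{(1)},\dots,u^{(K)}$ span the vectors constant on communities, $\|u^{(s)}\|_\infty\le\sqrt K$, and $u^{(1)}\ge c$.

Fix $\xi\in(1,\epsilon/2)$. The next lemma collects known estimates; see Appendix B.

**Lemma 2.** *In either setting, w.h.p., $\|H\|\le C\sqrt d$ and, for all $s\le K$,*
$$\|\tilde u^{(s)}-u^{(s)}\|_\infty\le C\lambda_s^{-1}\sqrt d\,\log^\xi n=o(1).$$

From now on we work on this event. Put
$$\hat M=\frac1n\sum_{s\le K}\tilde\lambda_s\,\tilde u^{(s)}\tilde u^{(s)\top},\qquad B=A-\hat M.$$
Lemma 2 and Weyl's inequality give a constant $c_1\le1$ such that, with $D=c_1d$,
$$\|B\|\le\|H\|\le\tilde\lambda_1D^{-1/2},\qquad \|\hat M^j\|_{\max}\le C\tilde\lambda_1^{\,j}/n\quad(j\ge1).\tag{1}$$
Also $\tilde\lambda_s/\lambda_s=1+o(1/\log n)$ for $s\le K$. Hence $\tilde\lambda_s^{\,j}=(1+o(1))\lambda_s^j$ for $j\le2\log n$, which we use without comment.

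## 4 Eigenvector perturbation

The matrix $B$ has norm of order $\sqrt d$ in the 2-norm but of order $d$ in the $\infty$-norm. We will take about $\ell$ powers of it, so we cannot afford to lose a constant factor at each multiplication in the $\infty$-norm. The flatness of $\tilde u^{(1)}$ lets us pay the constant only once.

**Lemma 3.** *Let $E$ be symmetric with $\|E\|_\infty\le b$. Let $(X,p)$ be either $(A,\infty)$, or $(B,p)$ with $2\le p\le\infty$, and put $r=\tilde\lambda_1D^{-1/p}$. Then for all $j\ge0$,*
$$\|(X+E)^j\|_p\le C_1(r+C_1b)^j,\qquad \|(X+E)^j-X^j\|_p\le C_1\big[(r+C_1b)^j-r^j\big].$$

*Proof.* The entries of $A$ are nonnegative and $c\le\tilde u^{(1)}\le C$. Therefore $A^j\mathbf 1\le CA^j\tilde u^{(1)}\le C\tilde\lambda_1^{\,j}$. For $j\ge1$ we have $B^j=A^j-\hat M^j$, so (1) gives $\|B^j\|_\infty\le C\tilde\lambda_1^{\,j}$ as well. By the Riesz–Thorin theorem, $\|B^j\|_p\le\|B^j\|_2^{2/p}\|B^j\|_\infty^{1-2/p}$. So in every case $\|X^j\|_p\le C_1r^j$.

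Now expand $(X+E)^j$ into words. A word with $i$ letters $E$ consists of these letters and $i+1$ powers of $X$, so its norm is at most $C_1^{i+1}b^ir^{j-i}$. Summing gives both claims. ∎

Let $N_J(T)$ be the set of nodes within distance $J$ of $T$ in the sample. By Lemma 3, all degrees are at most $Cd$, and $|N_J(T)|\le C|T|d^J$ for $J\le\log n$.

**Lemma 4.** *Let $V$ be a community and $\pi=\langle\mathbf 1_V,u^{(1)}\rangle$. Uniformly for $0\le j\le\log n$,*
$$d^{-j}A^j\mathbf 1_V=\pi u^{(1)}+O(\theta_2^{\,j})+o(1).$$
*If $j\ge1$, then also $A^j\mathbf 1_V\ge cd^j$.*

*Proof.* Write $\mathbf 1_V=\sum_{s\le K}\pi_su^{(s)}=\sum_{s\le K}\pi_s\tilde u^{(s)}+o(1)$ and apply $A^j$. Lemmas 2 and 3 give $A^j\mathbf 1_V=M^j\mathbf 1_V+o(d^j)$, which implies the first claim. For the second, $M\mathbf 1_V\ge cd\,u^{(1)}$, so $M^j\mathbf 1_V\ge cd^ju^{(1)}$. ∎

**The Neumann trick, around the sample.** We regard $\hat M$ as the signal and $B+E$ as the noise. Since $B$ annihilates the range of $\hat M$, every correction term then contains $E$.

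**Theorem 6.** *Let $t\le K$. Let $E$ be symmetric, with $\|E\|_\infty\le b\le c\lambda_t$ and with zero rows outside a set $F$. Put $\sigma=\sqrt{|F|/n}$ and $y=\hat Mv^{(t)}/\mu_t$. Then*
$$v^{(t)}=y+\sum_{j\ge0}\mu_t^{-j-1}(B+E)^jEy,\qquad \|y-\tilde u^{(t)}\|_\infty\le C\sigma b/\lambda_t .$$

*Proof.* The eigenvector equation reads $(\mu_t-B-E)v^{(t)}=\mu_ty$, and $\|B+E\|\le\mu_t/2$. Expand the inverse and use $By=0$. For the second claim apply Lemma 1 with $X=A$, noting that $\|E\tilde u^{(s)}\|_2\le Cb\sqrt{|F|}$. ∎

Write $\Sigma_t(L)=\sum_{j=0}^L\theta_t^{-j}$. The next lemma cuts the series after the term $j=L$.

**Lemma 5.** *Assume Setting 1 and the hypotheses of Theorem 6. Let $0\le L\le\log n$ satisfy $b(L+1)\le cd$, and let $h_L$ be the sum of the terms $j>L$ of the series. There is an exponent $p\asymp\log d$ such that, for every $0\le J\le L$,*
$$\|h_L\|_p\le C\,\frac bd\;4^{-(L-J)}\,\theta_t^{-J}\,\big(|F|D^{-J}\big)^{1/p}.\tag{2}$$
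*Furthermore,*
$$\|v^{(t)}-\tilde u^{(t)}-h_L\|_\infty\le C\,\frac bd\,\Sigma_t(L),\tag{3}$$
$$v^{(t)}-\tilde u^{(t)}-h_L=\sum_{j=0}^L\mu_t^{-j-1}(A+E)^jEy+O\Big(\frac bd\big(\sigma+\sigma^2L\,\Sigma_t(L)\big)\Big).\tag{4}$$

*Proof.* The vector $Ey$ is supported on $F$ and has entries $O(b)$. Define $p$ by $\tilde\lambda_1D^{-1/p}=\tilde\lambda_t/4$. Since $|\mu_t-\tilde\lambda_t|\le b$, Lemma 3 bounds the $p$-norm of the $j$-th term by
$$C\,\frac bd\,|F|^{1/p}\,4^{-j}(1+Cb/d)^j.$$
The sum over $j>L$ is at most $C(b/d)|F|^{1/p}4^{-L}$. Substituting $4^{-J}=(\tilde\lambda_1/\tilde\lambda_t)^JD^{-J/p}$ gives (2).

For $j\le L$ we have $\mu_t^{\,j+1}\asymp\lambda_t^{j+1}$, and both $(A+E)^j$ and $(B+E)^j$ have $\infty$-norm $O(d^j)$. This gives (3). Finally,
$$(A+E)^j-(B+E)^j=\sum_{i<j}(B+E)^i\,\hat M\,(A+E)^{j-1-i}.$$
Apply this to $Ey$, and use $\|\hat Mg\|_\infty\le C(d/n)\|g\|_1$ and $\|Ey\|_1\le Cb|F|$. The result has entries $O(jd^jb\sigma^2)$, which gives (4). ∎

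The advantage of (4) is that $A+E$ has nonnegative entries when $E$ is an insertion. Insertions are easy to find.

**Lemma 6.** *There is a constant $C_2$ such that, for every integer $1\le b\le d$, every subset $F$ of a community with even size at least $C_2d$ is the node set of a $b$-insertion.*

*Proof.* Choose $b$ perfect matchings of $F$ in turn. At each step, the pairs that are neither edges of the sample nor already chosen form a graph of minimum degree at least $|F|-1-Cd-b\ge|F|/2$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. ∎

**Example 1** (*Proof of the upper bounds in Theorem 3*). Take $F=[n]$, and let $L$ be the least integer with $nD^{-L}<m$. Since $D=c_1d$,
$$L=k+O(1+k/\log d).$$
Lemma 5 applies by the assumption on $b$. By (2) with $J=L$ and Markov's inequality, fewer than $m$ entries of $h_L$ exceed $C(b/d)\theta_t^{-L}$ in absolute value. Together with (3), this yields $e_t(b,m)\le C(b/d)\Sigma_t(L)$. It remains to note that $\Sigma_1(L)=L+1$, and that $\Sigma_t(L)\asymp\theta_t^{-L}$ for $t\ge2$. ∎

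**Example 2** (*Proof of the lower bounds in Theorem 3*). After a change of sign, there is a community $V$ on which $u^{(t)}\ge1$. If $E$ is a $b$-insertion on $F\subseteq V$, Theorem 6 gives
$$Ey\ge\tfrac b2\,\mathbf 1_F.\tag{5}$$
So every term of the sum in (4) is nonnegative. For a large constant $C_3$, set
$$\Delta=\lceil C_3(1+k/\log d)\rceil,\qquad L=\lfloor k\rfloor,\qquad J=L-\Delta .$$
There is a constant $k_0$, depending on $C_3$, such that $J\ge k/2\ge1$ whenever $k\ge k_0$.

Suppose first that $k\ge k_0$. Let $T$ be any set of $2m$ nodes. Enlarge $V\cap N_J(T)$ inside $V$ to a set $F$ as in Lemma 6, with $|F|\le Cmd^J$. Let $E$ be a $b$-insertion on $F$. We estimate the three contributions in (4).

*The sum.* A walk of length $j\le J$ that starts at $x\in T$ and ends in $V$ ends in $F$. By (5) and Lemma 4, for $1\le j\le J$,
$$\big((A+E)^jEy\big)_x\ge\tfrac b2\,(A^j\mathbf 1_V)_x\ge cbd^j .$$
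So the sum in (4) is at least $\omega:=c_2(b/d)\Sigma_t(J)$ on $T$, where $c_2$ does not depend on $C_3$.

*The error term.* We have $\sigma^2\le Cd^{J-k}\le Cd^{-\Delta}$ and $\Sigma_t(L)\le(2/\theta_t)^\Delta\,\Sigma_t(J)$. Since $L\le\log n=o(d)$ and $\Delta\ge1$, the error term is $o(\omega)$.

*The tail.* Since $p\asymp\log d$,
$$(|F|D^{-J})^{1/p}\le(Cm\,c_1^{-J})^{1/p}\le Ce^{Ck/\log d}\,m^{1/p}.$$
For large $C_3$, (2) therefore gives $\|h_L\|_p\le(\omega/4)\,m^{1/p}$. At most $m$ entries of $h_L$ exceed $\omega/4$ in absolute value.

Hence $v^{(t)}_x-\tilde u^{(t)}_x\ge\omega/2$ for at least $m$ nodes of $T$. Since $J\ge k/2$ and $J=k-O(1+k/\log d)$, this is the required bound.

Now suppose $k<k_0$. It suffices to move $c_3n$ entries by $cb/d$, for some constant $c_3$. Let $E$ be a $b$-insertion on a set $F\subseteq V$ of size $2\lceil c_3n\rceil$. By (5), the sum in (4) is at least $b/(2\mu_t)$ on $F$. Take $L$ to be a large constant. By (2) with $J=0$, we have $|h_L|\le b/(8\mu_t)$ on at least half of $F$. Then take $c_3$ so small that the error term in (4) is at most $b/(8\mu_t)$. ∎

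**Interactions with dependent vectors.** Theorem 10 of [7] implies that, in Setting 1, the Neumann series changes a *fixed* vector $w$ by only $o(\|w\|_\infty)$ in each entry, with high probability. The next result, proved in Appendix B, gives the best bound that holds for all vectors at once.

**Theorem 7.** *In Setting 1, w.h.p., for $2\le t\le K$,*
$$\Big\|\sum_{j\ge0}(H/\lambda_t)^j\Big\|_\infty=\theta_t^{-\ell}\,e^{O(1+\ell/\log d)} .$$

## A Regarding the resilience of Algorithm 1

We prove Theorem 4. Write $\theta=\theta_K$. When $\|E\|_\infty\le cd$, Weyl's inequality shows that Algorithm 1 run on $A+E$ forms the matrix
$$M'=\frac1n\sum_{s\le K}\mu_s\,v^{(s)}v^{(s)\top}.$$

### A.1 Small edits are harmless

Suppose $1\le b\le c_4d\theta^\ell$. Then $\ell\le C\log d$. Also $(1+\ell)\theta^\ell\le C$, so for small $c_4$ Theorem 3 applies with $m=1$. With Lemma 2 it gives $\|v^{(s)}-u^{(s)}\|_\infty\le Cc_4+o(1)$ for all $s\le K$. Since $|\mu_s-\lambda_s|\le b+C\sqrt d$, we obtain
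$$\|M'-M\|_{\max}\le(Cc_4+o(1))\,d/n .$$
Columns of $M$ are equal within a community and at distance $\asymp d/n$ across communities. Let $\tau$ be half the least such distance. For small $c_4$ the algorithm is then correct. Thus $b_*>c_4d\theta^\ell$. The same argument with $E=0$ gives $b_*\ge1$.

### A.2 Walks move away from a fixed node

Fix a node $\alpha$. Write $|w|$ for the distance from $\alpha$ to $w$ in the sample, and $S_i=\{w:|w|=i\}$. Call a step from $w$ to a neighbor $w'$ *inward* if $|w'|\le\min\{|w|,\ell-2\}$.

**Lemma 7.** *With high probability, at most $2\log n$ inward steps leave any node.*

*Proof.* Condition on all entries of $A$ with an index in $S_0\cup\dots\cup S_{i-1}$. This determines $S_i$. For $w$ outside that union, the number of neighbors of $w$ in $S_i$ is a sum of independent Bernoulli variables with mean at most $C|S_i|d/n$. If this mean is at most one, the number exceeds $\log n$ with probability at most $1/\lceil\log n\rceil!$, which is smaller than any fixed power of $1/n$. Take a union bound over $w$ and $i$.

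On the event of Lemma 2, the mean is at most one for all $i\le\ell-2$, because $|S_i|\le Cn/d^2$. Finally, an inward step from $w$ ends in $S_{|w|}$ or $S_{|w|-1}$. ∎

Let $2\le J\le\ell-2$. We need two consequences of the lemma.

First, suppose a walk of length $j\ge J$ ends in $N_J(\alpha)$ and has no inward step. Read backward, it gets strictly closer to $\alpha$ at each step, so it starts at $\alpha$. Every such walk from another node thus contains an inward step. Summing over the position of that step, and applying Lemma 3 on either side of it, gives
$$(A^j\mathbf 1_{N_J(\alpha)})_x\le Cj\,d^{j-1}\log n\qquad(x\ne\alpha,\ J\le j\le\log n).\tag{6}$$

Second, $(A^2)_{\alpha w}\le2\log n$ for $w\ne\alpha$, and $(A^2)_{\alpha\alpha}\le Cd$. Since $(A^2\mathbf 1_V)_\alpha\ge cd^2$, every community $V$ satisfies
$$|V\cap N_J(\alpha)|\ge cd^2/\log n\ge C_2d.\tag{7}$$

### A.3 An insertion that isolates one node

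Let $\alpha$ be a node where $u^{(1)}$ is largest. After a change of sign, let $V$ be a community on which $u^{(K)}$ takes a value $a\ge1$. For a large constant $Z_0$, put
$$J=\min\Big\{\lfloor\ell\rfloor-2,\ \Big\lceil\frac{\log(Z_0d)}{\log(1/\theta)}\Big\rceil\Big\},\qquad b=\lceil Z_0d\theta^J\rceil,\qquad Z=\frac bd\,\theta^{-J}.$$
Since $Z_0d\theta^J\ge\theta$, these choices give
$$Z_0\le Z\le(1+\theta^{-1})Z_0,\qquad J\le C\log d,\qquad b\le\lceil Z_0\theta^{-3}d\theta^\ell\rceil.\tag{8}$$
Let $F$ be $V\cap N_J(\alpha)$, with one more node of $V$ if needed to make its size even. By (7) and Lemma 6 there is a $b$-insertion $E$ on $F$. Note that $|F|\le Cd^J=\exp(O(\log^2d))$ and $\sigma\le C/d$.

Let $L=J+\Delta$, where $\Delta$ is now a large constant. In this subsection $c$, $C$ and $O(\cdot)$ do not depend on $Z_0$ or $\Delta$. The symbol $o(1)$ refers to the limit $\ell,n\to\infty$ with $Z_0$ and $\Delta$ fixed. In that limit $J\to\infty$, so $bL/d=ZL\theta^J=o(1)$ and Lemma 5 applies.

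*Size of the eigenvectors.* Since $J\le C\log d$, some $L_0\le J+C$ satisfies $D^{L_0}\ge|F|$. Apply (2) and (3) with both indices equal to $L_0$. This gives $\|v^{(s)}-\tilde u^{(s)}\|_\infty\le CZ\theta^J\Sigma_s(L_0)$. As $\theta_s>\theta$ for $s<K$,
$$\|v^{(K)}\|_\infty\le CZ,\qquad \|v^{(s)}\|_\infty\le\sqrt K+o(1)\quad(s<K).\tag{9}$$

*Shape of $v^{(K)}$.* By (2), $\|h_L\|_\infty\le C4^{-\Delta}Z$. For $j\le L$ we have $\mu_K^{\,j+1}=(1+o(1))\lambda_K^{j+1}$, and Lemma 3 gives $\|(A+E)^j-A^j\|_\infty=o(d^j)$. Also $Ey=ab\,\mathbf 1_F+o(b)$. So (4) becomes
$$v^{(K)}=u^{(K)}+\frac{ab}{\theta d}\sum_{j=0}^L\theta^{-j}\,d^{-j}A^j\mathbf 1_F+O(4^{-\Delta}Z)+o(1).$$
The middle term is nonnegative. Put $\kappa=a\pi u^{(1)}_\alpha/(\theta(1-\theta))$, a positive constant. We evaluate the middle term using Lemma 4.

- At $\alpha$ we have $(A^j\mathbf 1_F)_\alpha=(A^j\mathbf 1_V)_\alpha$ for $j\le J$. These indices contribute $\kappa Z+o(1)$.
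- At $x\ne\alpha$, the indices $j<J$ contribute at most $\theta\kappa Z+o(1)$, because $F\subseteq V$ and $u^{(1)}_x\le u^{(1)}_\alpha$.
- At $x\ne\alpha$, the indices $J\le j\le L$ contribute $o(1)$. This follows from (6) and $L\log n=o(d)$. The extra node of $F$ adds at most $\|A^{j-1}\|_\infty\le Cd^{j-1}$ to $(A^j\mathbf 1_F)_x$.

Thus $v^{(K)}_\alpha\ge\kappa Z-\eta$, and $|v^{(K)}_x|\le\theta\kappa Z+\eta$ for $x\ne\alpha$, where $\eta=\sqrt K+C4^{-\Delta}Z+o(1)$. Choose $\Delta$ and $Z_0$ so large that $\eta\le(1-\theta)\kappa Z/4$. Then
$$v^{(K)}_\alpha\big(v^{(K)}_\alpha-v^{(K)}_x\big)\ge cZ^2\qquad\text{for all }x\ne\alpha .$$

*Failure for every threshold.* Comparing columns in row $\alpha$ and using (9), we find
$$\|M'_\alpha-M'_x\|_\infty\ge M'_{\alpha\alpha}-M'_{\alpha x}\ge(cZ^2-C)\,d/n\qquad(x\ne\alpha).$$
On the other hand, $\|v^{(K)}\|_2^2=n$, so each community has a node where $|v^{(K)}|\le\sqrt K$. For two such nodes $x,x'$ in different communities, (9) gives
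$$\|M'_x-M'_{x'}\|_\infty\le CZ\,d/n .$$
For large $Z_0$ this is smaller than the previous bound. Any $\tau$ that joins $\alpha$ to another node therefore also joins $x$ to $x'$, and the output is wrong for every $\tau$.

### A.4 Proof of Theorem 4

The argument of A.3 is valid for large $n$ once $\ell\ge\ell_0$, where $\ell_0$ is a constant. In that case (8) gives $b_*\le\lceil Cd\theta^\ell\rceil$. If $\ell<\ell_0$, delete every edge. The algorithm returns a single cluster, and the number of edits per node is at most $Cd\le C\theta^{-\ell_0}d\theta^\ell$. With A.1, in all cases
$$c_4d\theta^\ell<b_*\le\lceil Cd\theta^\ell\rceil .$$
The claims about $d_*$ follow from the identity
$$\log(d\theta^\ell)=\Big(1+\frac{\log d_*}{\log d}\Big)\log\frac d{d_*}.\qquad∎$$

## B Results concerning random perturbations

### B.1 Proof of Lemma 2

We use two published results.

- [12, Theorem 5.2]: If a graph has independent edges with probabilities at most $q/n$, and $q\ge\log n$, then $\|A-\mathbb EA\|=O(\sqrt q)$ w.h.p. Loops change this norm by at most one.
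- [7, Theorem 17], following [8]: Let $X$ be symmetric, with independent centered entries on and above the diagonal, and suppose $\mathbb E|X_{xy}|^r\le1/n$ for all $r\ge2$. Fix $\xi>1$ and a vector $w$. For each $x$ and each $j\le\frac1{16}\log^\xi n$, we have $|(X^jw)_x|\le(\log n)^{j\xi}\|w\|_\infty$ except with probability $\exp(-c\log^\xi n)$.

The first gives $\|H\|\le C\sqrt d$. Apply the second to $X=H/(C\sqrt d)$ and $w=u^{(s)}$, with a union bound over $x$, $j$ and $s$. The eigenvector equation gives
$$\tilde u^{(t)}=\sum_{j\ge0}(H/\tilde\lambda_t)^j\sum_{s\le K}a_su^{(s)},\qquad a_s=\frac{\lambda_s}{\tilde\lambda_t}\langle\tilde u^{(t)},u^{(s)}\rangle .$$
By Lemma 1, $a_s=\mathbb 1_{s=t}+O(\sqrt d/\lambda_t)$. The terms with $1\le j\le\frac1{16}\log^\xi n$ have entries at most $C(C\sqrt d\log^\xi n/\lambda_t)^j$. The later terms have 2-norm at most $C\sqrt n\,(C\sqrt d/\lambda_t)^j$, and their sum is $o(\sqrt d/\lambda_t)$. ∎

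### B.2 Proof of Theorem 7

Write $\theta=\theta_t$. By Lemma 2, $\|\hat M-M\|_\infty\le C\sqrt d\log^\xi n=o(d/\log d)$. Since $H=B+(\hat M-M)$, Lemma 3 gives
$$\|H^j\|_\infty\le Cd^je^{j/\log d}\qquad(j\le\log n).\tag{10}$$
For the upper bound let $L=\lceil\log n/\log D\rceil=\ell+O(1+\ell/\log d)$. Use (10) for $j\le L$. For $j>L$ use $\|H^j\|_\infty\le\sqrt n\,\|H\|^j$ and (1). The total is at most $C\theta^{-L}e^{L/\log d}$.

For the lower bound, the spectral norm of the series is at least $1/2$, so we may assume that $\ell$ is large. Put $\Delta=\lceil C_3(1+\ell/\log d)\rceil$, $L=\lfloor\ell\rfloor$ and $J=L-\Delta\ge1$, where $C_3$ is a large constant. Apply the series to $\mathbf 1_F$, where $F=N_J(\alpha)$ for some node $\alpha$. By (1), the terms $j>L$ contribute at most
$$Cd^{J/2}\theta^{-L}D^{-L/2}=C\theta^{-J}(\theta^2d)^{-\Delta/2}c_1^{-L/2}=o(\theta^{-J}).$$
In the other terms replace $H$ by $A$, using $A^j-H^j=\sum_{i<j}H^iMA^{j-1-i}$. By (10) and $|F|/n\le Cd^{-\Delta}$, this costs at most
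$$CLe^{L/\log d}\theta^{-L}d^{-\Delta}\le CL\,\theta^{-J}\big(e/(\theta d)\big)^{\Delta}=o(\theta^{-J}).$$
The resulting terms are nonnegative. By Lemma 4, the one with $j=J$ is at least $c\theta^{-J}$ at $\alpha$. ∎

## C Weak signals: proof of Theorem 5

The first claim is part of Lemma 2. Write $\lambda=\lambda_2$, and let $k\ge1$ now be the integer with $k\delta<1\le(k+1)\delta$. Then $d^k=o(n)$, $d^{k+1}\ge n$, and
$$\Lambda=\max\Big\{\frac{d^k}{\lambda^k},\ \frac{\sqrt{nd^{k+1}}}{\lambda^{k+1}}\Big\}\to\infty .$$

### C.1 Linearization and the upper bound

Let $\|E\|_\infty\le1$, and put $q_j=\min\{d^j,\sqrt{nd^j}\}$. Use Lemma 3 with $p=\infty$ and with $p=2$, together with $\|X\|_\infty\le\sqrt n\|X\|$. For $j\le k+1$ this gives
$$\|B^j\|_\infty\le Cq_j,\qquad\|(B+E)^j-B^j\|_\infty=o(q_j).$$
In Theorem 6, the terms $j\ge k+2$ have total size at most $C\lambda^{-1}\sqrt n\,(\sqrt d/\lambda)^{k+2}=o(\Lambda/\lambda)$. Also $\mu_2=(1+o(1))\lambda$ and $y=\tilde u^{(2)}+O(1/\lambda)=u^{(2)}+o(1)$. Therefore, uniformly in $E$,
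$$v^{(2)}-\tilde u^{(2)}=\lambda^{-1}REu^{(2)}+o(\Lambda/\lambda),\qquad R=\sum_{j=0}^{k+1}(B/\lambda)^j.\tag{11}$$
Since $\|R\|_\infty\le C\Lambda$, the upper bound follows.

### C.2 The lower bound

Let $V$ be the community on which $u^{(2)}=1$. Fix a node $\alpha$, and let $r$ be row $\alpha$ of $R$.

**Lemma 8.** *With high probability, $\sum_{x\in V}|r_x|\ge c\Lambda$.*

Given the lemma, some $F_0\subseteq V$ has $|\sum_{x\in F_0}r_x|\ge c\Lambda$. As $|r_x|\le\|R\|\le2$, we may take $|F_0|$ even. If $|F_0|\ge C_2d$, put $F=F_0$. Otherwise choose $F_1\subseteq V\setminus F_0$ of even size at least $C_2d$. On one of $F_1$ and $F_0\cup F_1$ the sum is at least half as large in absolute value, and we call that set $F$.

By Lemma 6 there is a $1$-insertion $E$ on $F$. It satisfies $Eu^{(2)}=\mathbf 1_F$, so (11) gives $|v^{(2)}_\alpha-\tilde u^{(2)}_\alpha|\ge c\Lambda/\lambda$. This proves Theorem 5.

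*Proof of Lemma 8.* Let $N=N_k(\alpha)$, so that $|N|\le Cd^k=o(n)$. We find the first term of $\Lambda$ inside $N$ and the second outside it.

*Inside the ball.* Consider $(B^j\mathbf 1_{V\cap N})_\alpha$. For $j<k$ it is $O(d^j)$. For $j=k$ it equals $(A^k\mathbf 1_V)_\alpha-O(d^k|N|/n)\ge cd^k$. For $j=k+1$ its absolute value is at most $\|B\|^{k+1}\sqrt{|N|}\le Cd^{k+1/2}$. Since $\sqrt d=o(\lambda)$ and $\lambda=o(d)$, the term $j=k$ dominates, and
$$\sum_{x\in V\cap N}r_x\ge c\,d^k/\lambda^k .$$

*Outside the ball.* Let $S$ be the set of nodes at distance exactly $k$ from $\alpha$. By (1), row $\alpha$ of $A^k=B^k+\hat M^k$ has 2-norm at most $Cd^{k/2}$. It is supported on $N$ and its sum is at least $cd^k$. The Cauchy–Schwarz inequality gives $|N|\ge cd^k$. Since $|N_{k-1}(\alpha)|\le Cd^{k-1}$, also $|S|\ge cd^k$.

For $x\in V\setminus N$ we have
$$r_x=\frac{Y_x}{\lambda^{k+1}}-\sum_{j=1}^{k+1}\frac{(\hat M^j)_{\alpha x}}{\lambda^j},\qquad Y_x=\sum_{w\in S}g_wA_{wx},$$
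where $g_w\ge1$ is the number of shortest paths from $\alpha$ to $w$. In $(\hat M^j)_{\alpha x}$, replace each $\tilde u^{(s)}_x$ by $u^{(s)}_x$. This makes the subtracted sum constant on $V$. By Lemma 1, $\|\tilde u^{(s)}-u^{(s)}\|_1\le Cn\sqrt d/\lambda_s$, so the total change over all $x$ is at most $Cd^{k+1/2}/\lambda^{k+1}$.

Pair off the nodes of $V\setminus N$ in increasing order, leaving out at most one. The constant cancels within each pair, so
$$\lambda^{k+1}\sum_{x\in V}|r_x|\ \ge\sum_{\text{pairs }\{x,x'\}}|Y_x-Y_{x'}|-Cd^{k+1/2}.\tag{12}$$

To bound the right side, condition only on the entries of $A$ with an index in $N_{k-1}(\alpha)$. These determine $N$, $S$, the weights $g_w$ and the pairing. We may assume $|S|\ge cd^k$ and $|N|\le n/4$, since this holds w.h.p. For a given pair,
$$Y_x-Y_{x'}=\sum_{w\in S}g_w\zeta_w,\qquad\zeta_w=A_{wx}-A_{wx'} .$$
The $\zeta_w$ are independent and symmetric, and each is nonzero with probability $\asymp d/n$. Their number $Q$ of nonzero values has mean at least $cd^{k+1}/n\ge c$, and variance at most its mean. By the Paley–Zygmund inequality, $Q\ge\mathbb EQ/2$ with probability at least $c$.

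Given which $\zeta_w$ are nonzero, the sum is a Rademacher sum of variance at least $Q$. A second use of Paley–Zygmund shows that its square is at least $Q/2$ with probability at least $1/12$. Thus each pair satisfies $|Y_x-Y_{x'}|\ge c\sqrt{d^{k+1}/n}$ with probability at least $c$.

There are $\asymp n$ pairs, and they are independent. So w.h.p. the sum in (12) is at least $c\sqrt{nd^{k+1}}$. This dominates $d^{k+1/2}$ because $d^k=o(n)$, and we obtain the second term of $\Lambda$. ∎
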